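# Self-Defense on Whole Traces: Approximation Schemes and Lower Bounds for Website Fingerprinting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-defense problem of Quantitative Information Flow (QIF), a website chooses its own row of an otherwise fixed channel so as to minimize leakage. The known optimal solutions are linear programs with a variable for every observation. When the adversary sees a trace of $d$ attributes, these programs have size exponential in $d$.

We remove this exponential dependence, at the price of an additive error $\varepsilon$ in posterior vulnerability. The other sites are arbitrary processes, given by their next-symbol probabilities. The defended site has $K$ pages, and the distribution of each symbol it sends is subject to linear constraints that depend on the page and on the symbols already sent. We give an online defense that is $\varepsilon$-optimal for any gain function with values in $[0,1]$. For fixed $K$ and $\varepsilon$ it runs in polynomial time. The same holds for the two gain capacities used when the prior is unknown, up to a factor $1+\varepsilon$. The main tool is a reduction from self-defense to maximum likelihood whose number of rounds depends only on $\varepsilon$.

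The exponent of the running time is $\mathrm{poly}(1/\varepsilon)\log 2K$, and we prove that it must grow with both parameters. One page requires $d^{\Omega(\log(1/\varepsilon))}$ queries when $\varepsilon\ge 1/d$ is small. Constant accuracy requires $d^{\Omega(\log K/\log\log K)}$ queries when $K\le d/2$ is large. Finally, for static pages, each with an arbitrary testable set of allowed observations, we give a fully polynomial scheme.

## I. Introduction

A defense against traffic analysis should be judged on everything the adversary can see. QIF [2], [3] provides the means: it models the system as a channel and measures the success of the best attack on it.

Athanasiou, Chatzikokolakis and Palamidessi [1] used this framework to formulate *self-defense*. The administrator of a website $s$ wants to prevent Website Fingerprinting (WF). Every other site $t$ produces observations according to a fixed distribution $C_t$. The administrator chooses the distribution $q$ of $s$ from a feasible set $\mathcal F$, which reflects, for instance, that a response can be padded but not shortened. For known and unknown priors, [1] finds the optimal $q$ by Linear Programming (LP).

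In the experiments of [1] the observation is one number, the page size. A real adversary sees a long sequence of sizes, directions and timings, and the closing discussion of [1] leaves the treatment of many attributes open. With $d$ attributes of $m$ values each there are $m^d$ observations, so the row $q$ cannot even be written down. This raises the question: *can a site defend its whole trace near-optimally, in time polynomial in the length of the trace?*

Two natural shortcuts fail. We measure them by the $s$-distinguishing capacity, which ranges from $1$ (no leakage) to $2$.

The first is to optimize each attribute separately. If two other sites always produce $0^d$ and $1^d$, this makes every bit a fair coin and gives capacity $2-2^{-d}$. Choosing one of the two whole traces at random gives $3/2$.

The second, raised in [1], is to solve the unconstrained problem and project onto $\mathcal F$. Let the other rows be $(1,0,0)$ and $(0,1,0)$, and let $\mathcal F$ be the segment from $(0.5,0,0.5)$ to $(0.2,0.2,0.6)$. The unconstrained optimum $(0.5,0.5,0)$ projects in $L_1$ to the first endpoint, of capacity $2$. The second endpoint has capacity $1.8$.

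We answer the question in the *streaming model* of Section II. The other sites are given by next-symbol probabilities. The site $s$ has $K$ pages, and each of its symbols obeys linear constraints determined by the page and the visible prefix. Our contributions are the following.

- Over any compact convex set of positive rows, self-defense reduces to $\tilde O(\varepsilon^{-4})$ weighted maximum likelihood problems, whatever the number of observations (Section III).
- For a fixed prior and any $[0,1]$-valued gain function, we give an online defense within additive $\varepsilon$ of the optimal vulnerability. It runs in polynomial time for fixed $K$ and $\varepsilon$, and in quasi-polynomial time for fixed $\varepsilon$ alone (Section IV).
- We extend this to the worst case over a list of adversaries, and to the $s$-distinguishing and exact-guessing gain capacities (Section V).
- We prove unconditional query lower bounds. They exclude a fully polynomial scheme in this model. For fixed $\varepsilon$ and $K\le d/2$, they determine the exponent of $d$ up to a factor $O(\log\log K)$ (Section VI).
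- For static pages we give a fully polynomial scheme, which needs only a membership test for the constraints and one allowed observation per page (Section VII).

All proofs are in the appendix.

### A. Related Work

Traffic morphing [4] uses convex optimization to make the packet sizes of one application resemble those of another. Optimal channel design and optimal padding were studied in [5], [6], and the single-row problem in [1]. These methods enumerate the observations that they protect. Cai et al. [7] prove bandwidth lower bounds for WF defenses, and Liu et al. [8] study a rate-distortion trade-off between cost and mutual information. To our knowledge, no approximation scheme for self-defense over an exponentially large observation space was known.

Kearns, Mansour and Ng [9] plan from a simulator at a cost exponential in the horizon. Chen and Goldberg [10] avoid this cost for optimal stopping. Cetin, Chen and Goldberg [11] and Zhang and Jaillet [12] avoid it for packing and convex multistage programs, with error $\varepsilon$ times the horizon. We borrow their device of evaluating a huge iterative algorithm recursively, only where it is needed. Their guarantees do not directly apply here. Our decisions determine the law of the process, our objective is a nonlinear function of that law, and the error must be $\varepsilon$ in total.

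Iteratively reweighted likelihood is a classical approach to minimum distance estimation [13]. Dewaskar et al. [14] apply it to total variation. What we add is a global convergence rate over convex sets that does not depend on the domain.

Three further ideas come from elsewhere. Our treatment of several pages follows the analysis of alternating minimization by Csiszár and Tusnády [15]. The composition step of our lower bound follows the conflict complexity method of Gavinsky et al. [16]. Solving a freshly sampled problem on each request, as we do for static pages, has a precedent in mechanism design [17].

## II. Preliminaries

*Vulnerability and capacity.* The secrets are $s$ and the other sites $t=1,\dots,n$. We write $C^q$ for the channel whose row $s$ is $q$. An *adversary* is a prior $\pi$ together with a gain function $g$ that has finitely many actions and values in $[0,1]$. Its posterior vulnerability is

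$$
V_g(\pi,C^q)=\sum_{y\in\mathbb O}\max_w\Big(\pi_s q_y\, g(w,s)+\sum_t\pi_t C_{t,y}\, g(w,t)\Big).
$$

This is a convex function of $q$. A loss function $\ell$ with values in $[0,1]$ is covered by taking $g=1-\ell$.

The capacity $\mathcal{ML}_g$ is the largest ratio of posterior to prior vulnerability. Let $g_{\mathrm x}$ reward guessing the secret exactly, and let $g_s$ reward deciding whether it is $s$. Let $\mathbf u^{s,t}$ be the uniform prior on $\{s,t\}$, and let $\mathrm{TV}$ denote total variation distance. We use the following formulas [1, Theorems 1 and 3]:

$$
\mathcal{ML}_{g_{\mathrm x}}(C^q)=\sum_y\max\{q_y,\max_t C_{t,y}\},\tag{1}
$$

$$
\mathcal{ML}_{g_s}(C^q)=1+\max_t\mathrm{TV}(q,C_t)=2\max_t V_{g_s}(\mathbf u^{s,t},C^q).\tag{2}
$$

*The streaming model.* Observations are traces in $\mathbb O=\Sigma^d$, where $|\Sigma|=m$. Given a site $t$ and a prefix $h$, an oracle returns the next-symbol distribution $C_t(\cdot\mid h)$. We make no independence or Markov assumption on these sites.

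A visitor of $s$ requests page $k\in\{1,\dots,K\}$ with known probability $\alpha_k>0$. For each page $k$ and prefix $h$ there is a nonempty polytope $\mathcal F_k(h)$ of allowed next-symbol distributions, over which we can solve LPs.

A *policy* for page $k$ selects some $r_h\in\mathcal F_k(h)$ at every prefix. Let $\mathcal Q_k$ be the set of trace distributions produced by policies. The feasible rows are

$$
\mathcal F=\Big\{\sum_k\alpha_kq^k:\ q^k\in\mathcal Q_k\Big\}.
$$

The next-symbol distributions of a mixture are convex combinations of those of its components. Hence $\mathcal Q_k$ and $\mathcal F$ are convex. They are also compact.

*Online defenses.* An *online defense* is a randomized algorithm that receives $k$ and emits a trace symbol by symbol. It draws each symbol from a distribution that it selects in $\mathcal F_k(h)$. Its *row* is the law of the trace, averaged over the page and the algorithm's coins. By convexity this row lies in $\mathcal F$.

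Our defenses use no preprocessing and keep no state between requests. The adversary knows the row, is computationally unbounded, and sees one trace.

Oracle calls, LPs over one $\mathcal F_k(h)$, real arithmetic and random draws have unit cost. Throughout, $0<\varepsilon\le 1/2$. The parameter $I$ is an upper bound on $n,d,m,K,1/\varepsilon$, the number of adversaries and their numbers of actions. We write $|\nu|$ for the total mass of a measure $\nu$.

## III. Expressing Self-Defense as Maximum Likelihood

We first put all adversaries in a common form. A *score* is a function $\Phi(q)=\sum_y\varphi_y(q_y)$, where each $\varphi_y$ is concave and nondecreasing on $[0,\infty)$ and

$$
0\le\varphi_y(x)\le\min\{x,\mu_y\}
$$

for a measure $\mu$ with $|\mu|\le1$. We call $\mu$ the *envelope*. The basic example is the overlap $\sum_y\min\{q_y,C_{t,y}\}$. Each $\varphi_y$ is $1$-Lipschitz and nondecreasing, so

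$$
|\Phi(q)-\Phi(q')|\le\mathrm{TV}(q,q').\tag{3}
$$

**Lemma 1.** *For every adversary there are a constant $c$ and a score $\Phi$ such that $V_g(\pi,C^q)=c-\Phi(q)$ for all rows $q$. The envelope is a mixture of the rows $C_t$. Each $\varphi_y$ is a minimum of affine functions, one for each action.*

Scores do not decompose along a trace, but log-likelihoods do. Put $L_\nu(q)=\sum_y\nu_y\ln q_y$. A *$\xi$-fit* to $\nu$ is a random row $q'\in\mathcal F$ with

$$
\mathrm E\,L_\nu(q')\ge\max_{\mathcal F}L_\nu-\xi .
$$

Our procedure starts with a fit to $\mu$ and then repeats three steps:

1. Reweight the envelope, setting $\nu_y=\omega_y(q_y)$.
2. Compute a fit $q'$ to $\nu$.
3. Replace $q$ by $(1-\gamma)q+\gamma q'$.

Here $\omega_y(x)$ is a smoothed version of $x\varphi_y'(x)$, plus a floor $\delta\mu_y$. The floor keeps the procedure from overlooking useful traces that the current row almost never produces. The parameters are given in Appendix A.

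**Theorem 1.** *Let $\mathbb O$ be any finite set, $\mathcal F$ any compact convex set of strictly positive distributions on it, and $\Phi$ a score. The procedure uses $O(\varepsilon^{-4}\log^3(1/\varepsilon))$ fits of accuracy $\xi=\Theta(\varepsilon^3/\log(1/\varepsilon))$ and returns $q\in\mathcal F$ with*

$$
\mathrm E\,\Phi(q)\ge\max_{\mathcal F}\Phi-\varepsilon .
$$

*Every fitted measure satisfies $\delta\mu\le\nu\le2\mu$, where $\delta=\Theta(\varepsilon/\log(1/\varepsilon))$.*

The number of rounds contains no factor $\log|\mathbb O|$. This matters because it will appear in the exponent of the running time.

## IV. Optimizing $q$ for a Fixed Prior $\pi$

It remains to compute fits in the streaming model. In the next two lemmas, all probabilities occurring in the sets $\mathcal F_k(h)$ are at least $\zeta>0$. A perturbation will remove this assumption. The measure to be fitted is $\nu=f\rho$, where $\rho$ is a known mixture of the other sites and $1/\Lambda\le f\le\Lambda$ on the support of $\rho$.

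For one page, the likelihood is a sum of separate problems, one for each prefix. The weights of each problem can be estimated by continuing the prefix according to $\rho$.

**Lemma 2.** *Fix a page $k$ and $\tau\in(0,1]$. There is a random policy whose trace distribution $q$ satisfies*

$$
\mathrm E\sum_y\nu_y\frac{q^*_y}{q_y}\le(1+\tau)|\nu|\qquad\text{for every fixed }q^*\in\mathcal Q_k.
$$

*Each $r_h$ is computed from its own independent coins, with $\mathrm{poly}(n,d,m,\Lambda,1/\zeta,1/\tau)$ operations and evaluations of $f$.*

With several pages, we must also decide which page should imitate which traces. Expectation maximization does this in a number of rounds logarithmic in $K$.

**Lemma 3.** *If $|\nu|\le2$ and $\xi\le 1$, a $\xi$-fit to $\nu$ is obtained in $O(1+\xi^{-1}\log K)$ rounds. Each round applies Lemma 2 once to every page, with $\tau=\xi/12$ and with $K\Lambda/\tau$ in place of $\Lambda$.*

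A policy has exponentially many entries, but a request uses only $d$ of them. Each entry depends on polynomially many entries from earlier rounds. Recursive evaluation gives the following result.

**Theorem 2.** *In the streaming model, for every adversary $(\pi,g)$ there is an online defense with running time $I^{O(\varepsilon^{-8}\log2K)}$ whose row $\bar q\in\mathcal F$ satisfies*

$$
V_g(\pi,C^{\bar q})\le\min_{q\in\mathcal F}V_g(\pi,C^q)+\varepsilon .
$$

The constraints hold exactly. There is no failure probability, since the algorithm's sampling errors are part of the row $\bar q$.

## V. Optimizing $q$ for an Unknown Prior

When the prior or the goal of the attack is unknown, the defender can guard against a list of possibilities. Mixtures of scores are scores, so we can combine the previous method with multiplicative weights [18]. This does not deepen the recursion.

**Theorem 3.** *In the streaming model, for any adversaries $(\pi^j,g^j)$, $j=1,\dots,M$, there is an online defense with running time $I^{O(\varepsilon^{-8}\log2K)}$ whose row $\bar q\in\mathcal F$ satisfies*

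$$
\max_jV_{g^j}(\pi^j,C^{\bar q})\le\min_{q\in\mathcal F}\max_jV_{g^j}(\pi^j,C^q)+\varepsilon .\tag{4}
$$

By (2), a list of $n$ priors captures the $s$-distinguishing capacity. So Theorem 3 approximately solves the constrained smallest enclosing ball problem of [1] in dimension $m^d$. The exact-guessing capacity can be as large as $n+1$ and needs a short separate argument.

**Corollary 1.** *In the streaming model, for each $g\in\{g_s,g_{\mathrm x}\}$ there is an online defense with running time $I^{\mathrm{poly}(1/\varepsilon)\log2K}$ whose row satisfies*

$$
\mathcal{ML}_g(C^{\bar q})\le(1+\varepsilon)\min_{q\in\mathcal F}\mathcal{ML}_g(C^q).
$$

## VI. The Cost of Near-Optimal Defense

The exponents above grow with $1/\varepsilon$ and $K$. We now show that both dependences are necessary, even in a very restricted case.

Call an instance *simple* if the alphabet is binary, there is one other site, and each $\mathcal F_k(h)$ is an explicitly given interval that depends only on $k$ and $|h|$. An algorithm is *$\varepsilon$-optimal* if, on every simple instance, it outputs a trace whose law lies in $\mathcal F$ and has $s$-distinguishing capacity within additive $\varepsilon$ of the minimum. The algorithm need not be online. We count all its queries to the other site's oracle, including any preprocessing.

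**Theorem 4.** *There are constants $\varepsilon_0,K_0,d_0>0$ such that the following hold for $d\ge d_0$.*

*(a) Let $K=1$ and $1/d\le\varepsilon\le\varepsilon_0$. Every $\varepsilon$-optimal algorithm makes $d^{\Omega(\log(1/\varepsilon))}$ expected queries on some simple instance.*

*(b) Let $K_0\le K\le d/2$. Every $\frac12$-optimal algorithm makes $d^{\Omega(\log K/\log\log K)}$ expected queries on some simple instance with $K$ pages.*

Part (a) excludes running times of the form $F(\varepsilon)\,d^{O(1)}$ for every function $F$. In the setting of part (b), Corollary 1 gives the upper bound $d^{O(\log K)}$.

The hard instances consist of nested blocks. In each block, a hidden random walk is driven either by symbols that the defender can bias or by symbols that it cannot. Telling the two cases apart requires solving the same problem for $d^{\Omega(1)}$ blocks at the next level.

## VII. Use-Case: Website Fingerprinting

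### A. Dynamic pages

Suppose that page $k$ consists of $d$ objects whose sizes $X_1,\dots,X_d$ are independent given $k$. Each object must be padded to a size $Y_i\ge X_i$ and sent before the next size is known.

For $|h|=i-1$, we use the transformation tables of [1]. Let $\mathcal F_k(h)$ consist of the distributions $r_b=\sum_a\Gamma_{a,b}$, where

$$
\Gamma\ge0,\qquad\sum_b\Gamma_{a,b}=\Pr[X_i=a\mid k],\qquad\Gamma_{a,b}=0\ \text{ for }b<a .
$$

Every padding procedure that respects this order has its row in $\mathcal F$, however much memory it uses. Indeed, $X_i$ is independent of $Y_1,\dots,Y_{i-1}$ given $k$, so the law of $(X_i,Y_i)$ given $k$ and the prefix is such a table. Conversely, any $r\in\mathcal F_k(h)$ is realized by finding its table by LP and padding according to the normalized row $X_i$.

Theorems 2 and 3 therefore compete with all such procedures. The model also allows a linear budget on each table. A symbol outside the server's control, with a known law given the page and prefix, is described by a singleton $\mathcal F_k(h)$.

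### B. Static pages

Now suppose that the server knows the whole page at request time and may present it as any observation in a set $A_k\subseteq\mathbb O$. Then $\mathcal F$ consists of the rows $\sum_k\alpha_kq^k$ with $q^k$ supported on $A_k$.

The sets $A_k$ may encode arbitrary nonlinear restrictions on all attributes together. We need only a membership test and one default element of each $A_k$, such as the unpadded page. For the other sites, we need only to sample complete observations and evaluate their probabilities.

**Theorem 5.** *For static pages over any finite $\mathbb O$ and any $M$ adversaries, guarantee (4) is achieved by a defense that, on each request, draws*

$$
N=O\big(nK\varepsilon^{-3}+n^2\varepsilon^{-2}\log2M\big)
$$

*observations from the other sites and solves one LP of size $\mathrm{poly}(I)$.*

This covers the padding setting of [1] with any number of attributes. Taking $K=1$ and $A_1=\mathbb O$, it also covers the unconstrained problem.

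## VIII. Discussion and Conclusions

In the models studied here, an exponentially large observation space does not by itself prevent near-optimal self-defense. Static pages admit a fully polynomial scheme. Streaming constraints admit a polynomial scheme for fixed $K$ and $\varepsilon$, with an exponent that must grow with both.

The streaming exponents are far too large for direct deployment, and we report no experiments. Theorem 1 suggests a more practical route, since it accepts any training method that achieves the required likelihood accuracy.

Our vulnerability guarantees are additive, so they give no relative approximation of a very small Bayes risk. The streaming model also excludes constraints that depend on hidden information other than the page. Finally, for one page the best exponent lies between $\Omega(\log(1/\varepsilon))$ and $\mathrm{poly}(1/\varepsilon)$, and we leave its order open.

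## Appendix

Auxiliary symbols are local to each subsection.

### A. Proofs of Section III

**Proof of Lemma 1.** Define

$$
v_y(x)=\max_w\Big(\pi_sg(w,s)x+\sum_t\pi_tg(w,t)C_{t,y}\Big),\qquad a=\pi_s\max_wg(w,s),
$$

and put $\varphi_y(x)=v_y(0)+ax-v_y(x)$. This is a minimum of affine functions with slopes in $[0,1]$, and it vanishes at $0$. So it is concave and nondecreasing, with $0\le\varphi_y(x)\le x$. Since $v_y(x)\ge ax$,

$$
\varphi_y(x)\le v_y(0)\le\mu_y:=\sum_t(\pi_t+\pi_s/n)\,C_{t,y}.
$$

Summing the definition of $\varphi_y$ over $y$ gives

$$
V_g(\pi,C^q)=a+\sum_y\big(v_y(0)-\varphi_y(q_y)\big).\tag{5}
$$

This is the required form. ∎

For Theorem 1, set

$$
\theta=\frac\varepsilon6,\quad R=\Big\lceil\frac1\theta\Big\rceil,\quad\delta=\frac\theta{\ln(1/\theta)},\quad B=\frac4\delta,\quad\gamma=\frac1{B(R+1)},\quad\sigma=\frac\theta{2B},\quad\xi=\theta\sigma .
$$

The three steps are repeated $T=\lceil\ln(2/\theta)/(\gamma\sigma)\rceil=O(\varepsilon^{-4}\log^3(1/\varepsilon))$ times. Define

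$$
\tilde\varphi_y(x)=\int_0^1\varphi_y(xu)\,Ru^{R-1}\,du,\qquad\psi_y(x)=\tilde\varphi_y(x)+\delta\mu_y\ln x,\qquad\omega_y(x)=x\psi_y'(x).
$$

The function $\tilde\varphi_y$ is concave and nondecreasing. Since $u\varphi_y(x)\le\varphi_y(xu)\le\varphi_y(x)$,

$$
(1-\theta)\varphi_y\le\tilde\varphi_y\le\varphi_y .\tag{6}
$$

For $x>0$ we have $\tilde\varphi_y'(x)=Rx^{-R-1}\int_0^x\varphi_y'(z)z^R\,dz$. Concavity also gives $0\le x\tilde\varphi_y'(x)\le\tilde\varphi_y(x)\le\min\{x,\mu_y\}$. Therefore

$$
\delta\mu_y\le\omega_y(x)\le2\mu_y,\qquad x^R\omega_y(x)\text{ is nondecreasing in }x.\tag{7}
$$

The next lemma compares changes in $\psi_y$ with changes in log-likelihood, in both directions.

**Lemma 4.** *For every $y$ and all $x,X>0$,*

$$
\psi_y\big(x(1-\gamma+\gamma X)\big)-\psi_y(x)\ \ge\ \gamma\,\omega_y(x)\ln X,\tag{8}
$$

$$
\psi_y(xX)-\psi_y(x)\ \le\ \frac{\omega_y(x)}\sigma\ln(1-\sigma+\sigma X)+\sigma x(1+BX).\tag{9}
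$$

*Proof.* We drop the subscript $y$. If $\mu=0$ then $\psi=0$ and there is nothing to prove, so assume $\mu>0$.

For (8), put $Z=1-\gamma+\gamma X$. The left side minus the right side vanishes at $X=1$. Its derivative in $X$ is

$$
\gamma\Big(\frac{\omega(xZ)}Z-\frac{\omega(x)}X\Big).
$$

It suffices to show that this is nonpositive for $X\le1$ and nonnegative for $X\ge1$.

- If $X\le1$, Bernoulli's inequality gives $Z^{R+1}\ge1-(1-X)/B\ge X$. By (7), $\omega(xZ)/Z\le\omega(x)Z^{-R-1}\le\omega(x)/X$.
- If $1\le X\le B$, then $(R+1)\ln Z\le(X-1)/B\le(X-1)/X\le\ln X$. By (7), $\omega(xZ)/Z\ge\omega(x)Z^{-R-1}\ge\omega(x)/X$.
- If $X\ge B$, then $Z/X\le\gamma+1/B\le\delta/2\le\omega(xZ)/\omega(x)$, again by (7).

For (9), put $\lambda(X)=\sigma^{-1}\ln(1-\sigma+\sigma X)$. Concavity of the logarithm gives $\lambda(X)\ge\ln X$. The inequality $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$ gives

$$
\lambda(X)\ge X-1-\sigma(X-1)^2 .
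$$

Suppose $X\le B$, and let $b=x\tilde\varphi'(x)\in[0,x]$. Since $(X-1)^2\le1+BX$,

$$
\tilde\varphi(xX)-\tilde\varphi(x)\le b(X-1)\le b\lambda(X)+\sigma x(1+BX).
$$

Adding $\delta\mu\ln X\le\delta\mu\lambda(X)$ proves (9) in this case.

Suppose $X\ge B$. The function $\lambda(X)-\ln X$ is nondecreasing on $[1,\infty)$. Since $\sigma B\le1/4$ and $B\ge5$,

$$
\lambda(X)-\ln X\ge\tfrac34(B-1)-\ln B\ge B/4=1/\delta .
$$

Hence $\psi(xX)-\psi(x)\le\mu+\delta\mu\ln X\le\delta\mu\lambda(X)\le\omega(x)\lambda(X)$. ∎

**Proof of Theorem 1.** Let $\Psi(q)=\sum_y\psi_y(q_y)$, let $q^\circ$ maximize $\Psi$ on $\mathcal F$, and put $\Delta(q)=\Psi(q^\circ)-\Psi(q)$.

Consider a round with current row $q$ and measure $\nu_y=\omega_y(q_y)$. Sum (9) over $y$, with $x=q_y$ and $X=q^\circ_y/q_y$. The error terms add up to $\sigma(1+B)\le\theta$. Since $(1-\sigma)q+\sigma q^\circ$ is feasible, we get

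$$
\max_{\mathcal F}L_\nu-L_\nu(q)\ge\sigma(\Delta(q)-\theta).
$$

Now sum (8) with $X=q'_y/q_y$. The round increases $\Psi$ by at least $\gamma(L_\nu(q')-L_\nu(q))$. Given the past, the expectation of this quantity is at least

$$
\gamma\big(\sigma(\Delta(q)-\theta)-\xi\big)=\gamma\sigma(\Delta(q)-2\theta).
$$

Write $\Delta_i$ for the expected gap after $i$ rounds. We have shown that $\Delta_{i+1}-2\theta\le(1-\gamma\sigma)(\Delta_i-2\theta)$. The initial row is a $\xi$-fit to $\mu$, so $\Delta_0\le1+\delta\xi\le2$. It follows that $\Delta_T\le3\theta$.

Finally, let $p$ maximize $L_\mu$ and let $q^*$ maximize $\Phi$ on $\mathcal F$. By (6) and concavity,

$$
\begin{aligned}
\Psi(q^\circ)\ge\Psi\big((1-\theta)q^*+\theta p\big)&\ge(1-\theta)^2\Phi(q^*)+\delta L_\mu(p)-\delta\ln(1/\theta)\\
&\ge\Phi(q^*)+\delta L_\mu(p)-3\theta .
\end{aligned}
$$

Every feasible $q$ satisfies $\Psi(q)\le\Phi(q)+\delta L_\mu(p)$. Thus the final row has $\mathrm E\,\Phi(q)\ge\Phi(q^*)-6\theta$. The bounds on $\nu$ follow from (7). ∎

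### B. Proofs of Section IV

We use the following guarantee for the Frank–Wolfe algorithm [19, Theorem 2]. Let $F$ be concave, with $L$-Lipschitz gradient, on a compact convex subset of the simplex. Then $O(1+L/\eta)$ linear optimizations find a point $r$ with $\langle\nabla F(r),r^*-r\rangle\le\eta$ for every $r^*$ in that set.

**Proof of Lemma 2.** Put $\kappa=\tau/(2d)$. At prefixes of $\rho$-probability zero, choose any feasible $r_h$. These prefixes play no role below.

For the other prefixes, let $W(h)=\mathrm E_\rho[f\mid h]\in[1/\Lambda,\Lambda]$. For each symbol $a$ with $\rho(a\mid h)>0$, let $\hat W(ha)$ be the average of $f$ over $\lceil(2\Lambda^2/(\zeta\kappa))^2\rceil$ independent continuations of $ha$ drawn from $\rho$. Then

$$
\mathrm E|\hat W(ha)-W(ha)|\le\zeta\kappa/(2\Lambda).
$$

Apply Frank–Wolfe to $F(r)=\sum_a\rho(a\mid h)\hat W(ha)\ln r_a$ on $\mathcal F_k(h)$. The gradient is $\Lambda/\zeta^2$-Lipschitz. So in polynomial time we find $r_h$ with

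$$
\sum_a\rho(a\mid h)\hat W(ha)\Big(\frac{r^*_a}{r_{h,a}}-1\Big)\le\frac\kappa{2\Lambda}\qquad\text{for all }r^*\in\mathcal F_k(h).
$$

Each factor in parentheses has absolute value at most $1/\zeta$. Replacing $\hat W$ by $W$ therefore costs at most $\kappa/(2\Lambda)$ in expectation. Since $W(h)=\sum_a\rho(a\mid h)W(ha)\ge1/\Lambda$, we obtain

$$
\mathrm E\sum_a\rho(a\mid h)W(ha)\frac{r^*_a}{r_{h,a}}\le(1+\kappa)W(h).\tag{10}
$$

Fix a policy $(r^*_h)$ for $q^*$, and define

$$
U(h)=\mathrm E\sum_y\rho(y\mid h)f(y)\frac{q^*(y\mid h)}{q(y\mid h)},
$$

where $y$ ranges over the traces extending $h$. The choice $r_h$ is independent of the choices at longer prefixes, so

$$
U(h)=\sum_a\rho(a\mid h)\,\mathrm E\Big[\frac{r^*_{h,a}}{r_{h,a}}\Big]\,U(ha).
$$

On complete traces, $U=W$. Backward induction with (10) gives $U(h)\le(1+\kappa)^{d-|h|}W(h)$. At the empty prefix this is at most $e^{\tau/2}|\nu|\le(1+\tau)|\nu|$. ∎

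**Proof of Lemma 3.** Let $J=\max\{1,\lceil4\xi^{-1}\ln K\rceil\}$ and $b^0_k(y)=1/K$. In round $j=0,\dots,J-1$, apply Lemma 2 with fresh coins to each page $k$ and the measure $\nu b^j_k$. Call the result $q^{j,k}$, and set

$$
q^j=\sum_k\alpha_kq^{j,k},\qquad\hat b^j_k=\frac{\alpha_kq^{j,k}}{q^j},\qquad b^{j+1}_k=(1-\tau)\hat b^j_k+\frac\tau K .
$$

The weights $fb^j_k$ lie in $[\tau/(K\Lambda),\Lambda]$. The output is the average of $q^0,\dots,q^{J-1}$.

Let $q^*=\sum_k\alpha_kq^{*k}$ maximize $L_\nu$, and put $b^*_k=\alpha_kq^{*k}/q^*$. Define

$$
D_j=\sum_y\nu_y\sum_kb^*_k(y)\ln\frac{b^*_k(y)}{b^j_k(y)} .
$$

This is a weighted sum of relative entropies, so $D_j\ge0$ and $D_0\le|\nu|\ln K$. For every $k$, the following identity holds pointwise:

$$
\ln\frac{q^*}{q^j}=\ln\frac{b^j_k\,q^{*k}}{b^*_k\,q^{j,k}}+\ln\frac{\hat b^j_k}{b^j_k}.
$$

Multiply it by $\nu b^*_k$ and sum over $y$ and $k$. The left side becomes $L_\nu(q^*)-L_\nu(q^j)$.

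By $\ln z\le z-1$, the first term on the right contributes at most $\sum_{k,y}\nu b^j_kq^{*k}/q^{j,k}-|\nu|$. By Lemma 2, applied conditionally on $b^j$, this has expectation at most $\tau|\nu|$.

Since $\hat b^j_k\le b^{j+1}_k/(1-\tau)$, the second term contributes at most $D_j-D_{j+1}+2\tau|\nu|$.

Average over $j$ and use the concavity of $L_\nu$. The expected loss of the output is at most $|\nu|(\ln K/J+3\tau)\le\xi$. ∎

We now remove the positivity assumption. For an accuracy $\varepsilon'$, replace every $r\in\mathcal F_k(h)$ by $(1-\varepsilon'/d)r+(\varepsilon'/d)\mathbf u$, where $\mathbf u$ is uniform on $\Sigma$. Call the resulting set of rows $\mathcal F'$. It satisfies the assumption with $\zeta=\varepsilon'/(dm)$.

This map is a bijection between original and perturbed policies. Coupling symbol by symbol shows that corresponding trace distributions are within total variation $\varepsilon'$. By (3), passing between $\mathcal F$ and $\mathcal F'$ in either direction changes any score by at most $\varepsilon'$.

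**Lemma 5.** *Let $1/\varepsilon'\le I^{O(1)}$. Let $\Phi$ be a score with envelope $f\rho$, where $\rho$ is a known mixture of the $C_t$ and $I^{-O(1)}\le f\le I^{O(1)}$. Suppose each $\varphi_y$ is piecewise linear, and that its pieces and $f(y)$ are computable in time $I^{O(1)}$. Then there is a random $q\in\mathcal F'$ with*

$$
\mathrm E\,\Phi(q)\ge\max_{\mathcal F'}\Phi-\varepsilon'.
$$

*It is a mixture, with known coefficients, of rows given by one policy per page. Any entry of these policies, any probability $q_y$, and a sample from $q$ can be computed consistently in time $I^{O(\varepsilon'^{-8}\log2K)}$.*

*Proof.* Run Theorem 1 on $\mathcal F'$ with the fits of Lemma 3. Call each round of Lemma 3 a *level*. There are $(T+1)J=O(\varepsilon'^{-8}\log2K)$ levels, each with $K$ policies. The result is a known mixture of their rows. All parameters passed to Lemma 2 are $I^{O(1)}$.

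For the analysis, draw independent coins in advance for every level, page and prefix. The implementation draws these coins when first needed and stores them, which gives the same distribution.

Let $A_i\ge1$ bound the time needed to evaluate, on one trace, the probabilities assigned by all policies of the first $i$ levels. From these values, the weights used at level $i+1$ on that trace are computed in time $I^{O(1)}$. In particular, the integral in $\omega_y$ is that of an explicit piecewise polynomial.

Evaluating level $i+1$ on a trace requires $Kd$ policy entries. By Lemma 2, each entry requires the weights of $I^{O(1)}$ traces. Hence $A_{i+1}\le I^{O(1)}A_i$, and the time bound follows. Sampling requires only $d$ policy entries. ∎

**Proof of Theorem 2.** Apply Lemma 5 to the score of Lemma 1, with $\varepsilon'=\varepsilon/3$. On a request for page $k$, choose a level according to the mixture coefficients. Then follow the unperturbed version of its policy for page $k$.

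Given the coins of Lemma 5, this produces a row in $\mathcal F$. Its expected score is within $3\varepsilon'$ of the maximum over $\mathcal F$: we lose $\varepsilon'$ in Lemma 5 and $\varepsilon'$ in each passage between $\mathcal F$ and $\mathcal F'$. The row $\bar q$ is the expectation of this random row, so concavity of $\Phi$ completes the proof. ∎

### C. Proofs of Section V

**Proof of Theorem 3.** Let $\varepsilon'=\varepsilon/4$. Write $V_j(q)$ for the $j$-th vulnerability, and let $\mathrm{OPT}'=\min_{\mathcal F'}\max_jV_j$.

We use the standard regret bound [18, Theorem 2.2]. For any vectors $G^1,\dots,G^H\in[0,1]^M$, exponential weights chooses distributions $\lambda^i$, each depending only on earlier vectors, such that

$$
\sum_iG^i_j\le\sum_i\langle\lambda^i,G^i\rangle+\sqrt{(H/2)\ln M}\qquad\text{for all }j.
$$

Take $H=\lceil\varepsilon'^{-2}\ln2M\rceil$. In round $i$, apply Lemma 5 with fresh coins to the $\lambda^i$-mixture of the adversaries' scores. This gives $q^i\in\mathcal F'$ with

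$$
\mathrm E\Big[\sum_j\lambda^i_jV_j(q^i)\ \Big|\ \text{earlier rounds}\Big]\le\mathrm{OPT}'+\varepsilon'.
$$

For each $j$, draw $y$ from $p=\pi^j_sq^i+\sum_t\pi^j_tC_t$. Set $G^i_j=v_y(q^i_y)/p_y$, with $v_y$ defined for adversary $j$ as in Lemma 1. This number lies in $[0,1]$. Its mean, given $q^i$ and the earlier rounds, is $V_j(q^i)$.

Taking expectations in the regret bound gives

$$
\frac1H\sum_i\mathrm E\,V_j(q^i)\le\mathrm{OPT}'+2\varepsilon'\qquad\text{for every }j.
$$

The defense chooses $i$ uniformly and follows the unperturbed version of $q^i$, as in Theorem 2. The passages between $\mathcal F$ and $\mathcal F'$ cost $2\varepsilon'$ in total, and convexity of $V_j$ gives (4).

A round depends on the earlier ones only through the explicit vector $\lambda^i$. So the running time of Lemma 5 is multiplied only by $I^{O(1)}$. ∎

**Proof of Corollary 1.** For $g_s$, apply Theorem 3 with accuracy $\varepsilon/2$ to the adversaries $(\mathbf u^{s,t},g_s)$. By (2), the capacity is within additive $\varepsilon$ of the minimum, and the minimum is at least $1$.

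For $g_{\mathrm x}$, put $C^\top_y=\max_tC_{t,y}$ and $Z=\sum_yC^\top_y\ge1$. By (1),

$$
\mathcal{ML}_{g_{\mathrm x}}(C^q)=Z+1-\sum_y\min\{q_y,C^\top_y\}\ \in\ [Z,Z+1].
$$

Run the construction of Theorem 2 with accuracy $\varepsilon^2$ on $\varphi_y(x)=\varepsilon\min\{x,C^\top_y\}$, with envelope $\varepsilon C^\top$. The ratio of this envelope to $\rho=\frac1n\sum_tC_t$ lies in $[\varepsilon,\varepsilon n]$. The running time and the feasibility of the output do not depend on $Z$.

If $Z\le1/\varepsilon$, the envelope has mass at most $1$, so Lemma 5 applies. The capacity is then within additive $\varepsilon\le\varepsilon Z$ of the minimum. If $Z>1/\varepsilon$, every feasible row is within a factor $1+\varepsilon$ of the minimum. ∎

### D. Proofs of Section VI

We first define a random game over the alphabet $\{\pm1\}$. Let $D\ge1$ and $B\ge2$ be integers, and let $\ell\ge16$ be a power of $16$. Put

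$$
N=\sqrt\ell,\qquad\theta=\frac{2B+1}N,\qquad\eta=e^{-B^2/2},\qquad G(S)=\min\{N,\max\{0,S-BN\}\},
$$

and assume $\theta\le1$.

A *block* consists of $\ell$ pairs of symbols $(u_i,v_i)$, followed by an *index* of $\log_2N$ symbols. A *node* is a concatenation of at most $D$ blocks, and its children are its extensions by one block. A *play* is a node with $D$ blocks. Each node has a *type* in $\{0,1\}$, and the root has type $z$.

Independently at each node that is not a play, draw:

- a uniform sign $\chi(e)$ for every string $e$ of fewer than $\ell$ pairs;
- a uniform ranking of the $N$ indices by $1,\dots,N$, for every string of $\ell$ pairs.

For a child of this node, let $e_i$ be the first $i-1$ pairs of its last block. Define

$$
S=\sum_i\chi(e_i)u_i\ \text{ if the node has type }1,\qquad S=\sum_i\chi(e_i)v_i\ \text{ if it has type }0 .
$$

The child has type $1$ exactly when the rank of its index is at most $G(S)$. A play *wins* if it has type $1$.

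A *player* knows the whole game and adaptively chooses the mean of each $u_i$ in $[-\theta,\theta]$. All other symbols are uniform. The *greedy* player chooses the mean $\theta\chi(e_i)$. Let $U$ be the uniform distribution on plays.

**Lemma 6.** *The greedy player is optimal. Its winning probability $P_z$ depends on the realization of the game only through $z$, and*

$$
P_0\le D\eta,\qquad P_1\ge1-D\eta,\qquad P_1-P_0\ge(1-2\eta)^D .
$$

*Its distribution $p$ on plays satisfies $\sum_yp_y^2/U_y\le e^{(2B+1)^2D}$. Averaged over the random game, $p$ equals $U$.*

*Proof.* Given $S$, the next node has type $1$ with probability exactly $G(S)/N$.

At a node of type $0$, $S$ is a sum of $\ell$ independent uniform signs, whatever the player does. So the next node has type $1$ with a fixed probability $p_0$. Hoeffding's inequality gives $p_0\le\eta$.

At a node of type $1$, each summand has conditional mean at most $\theta$. So $S$ is stochastically dominated by a sum of independent signs of mean $\theta$, and the greedy player attains this law. Since $G$ is nondecreasing, greedy maximizes the probability $p_1$ of moving to type $1$. Under greedy, $S$ has mean $(2B+1)N$, and $G(S)=N$ when $S\ge(B+1)N$. Hoeffding's inequality gives $p_1\ge1-\eta$.

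Since $p_1>p_0$, backward induction shows that greedy is optimal and that $P_1-P_0=(p_1-p_0)^D$. The other two bounds are union bounds.

Finally, $\sum_yp_y^2/U_y=(1+\theta^2)^{\ell D}\le e^{(2B+1)^2D}$. The signs along any fixed play are independent and uniform, so $\mathrm E\,p=U$. ∎

**Lemma 7.** *Take $K$ independent games with the same root type $z$, and put $\kappa=4\ell^{-1/4}$. Suppose an algorithm adaptively queries types of plays, making at most $Q$ queries in expectation for each $z$. Then its acceptance probabilities for $z=0$ and $z=1$ differ by at most $\kappa^DQ$.*

*Proof.* We give each node that is not a play a simulator. It answers queries about the types of the node's children, and it rarely needs the node's own type. Put $J=\sqrt N/2$.

*The simulator.* It fills two sign tables $\chi^0,\chi^1$ lazily. When a query first passes through a string $e$, with next pair $(u,v)$, the simulator draws a uniform sign $b$ and sets

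$$
\chi^1(e)=bu,\qquad\chi^0(e)=bv .
$$

It then draws the rank of the queried index, uniformly among the ranks still unused for that string of $\ell$ pairs. It computes a sum $S^1$ from $\chi^1$ as if its type were $1$, and a sum $S^0$ from $\chi^0$ as if its type were $0$.

If the two resulting answers agree, and it has received at most $J$ distinct queries, it returns the common answer. Otherwise it requests its own type from its parent's simulator, and uses the corresponding table from then on. A root makes this request by reading $z$. Repeated queries receive their earlier answers.

*Correctness.* Fix the type of a node. Every answer equals the one computed from the table for that type. The entries of that table are fresh uniform signs, and ranks are drawn without replacement. So against any adaptive questioner that sees only the answers, the simulator is equivalent to a node whose signs and rankings were drawn in advance.

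Apply this replacement at the roots, then at their children, and so on. At each step the type of the node being replaced is already fixed. Hence the algorithm's view has the correct distribution.

*Probability of a request.* Consider the $j$-th distinct query to a simulator, with $j\le J$. The summands of $S^0$ and $S^1$ at $e$ agree unless this query leaves $e$ by a different pair than the first query through $e$ did. In that case $e$ is the point where the two queries diverge. Each earlier query has at most one such point, so $|S^0-S^1|\le2J$.

Since $G$ is $1$-Lipschitz, at most $2J$ ranks make the answers disagree. At least $N-J\ge N/2$ ranks are unused. So the conditional probability of disagreement is at most $4J/N$.

Let $Q_x$ be the number of distinct queries received by the simulator of node $x$. By Markov's inequality, it requests its type with probability at most

$$
\frac{4J}N\,\mathrm E\,Q_x+\Pr[Q_x>J]\le\Big(\frac{4J}N+\frac1J\Big)\mathrm E\,Q_x=\kappa\,\mathrm E\,Q_x .
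$$

*Composition.* Sum this bound over all nodes of a given depth. The expected number of requested types shrinks by a factor $\kappa$ at each step towards the roots. Thus $z$ is read with probability at most $\kappa^DQ$. With the same coins, the executions for $z=0$ and $z=1$ coincide until $z$ is read. ∎

**Proof of Theorem 4.** Take $K$ independent games with root type $z$, and a number $c\in(0,1]$. A trace consists of an initial symbol, a play, $K$ report symbols, and constant symbols up to length $d$.

The other site has row $C_1$. It sends $+1$, then a uniform play, and then the reports. Its $k$-th report is $+1$ exactly when the play wins game $k$. The oracle follows these rules at all prefixes, including those of probability zero. So each query reveals at most the type of one play in one game.

The pages of $s$ are equally likely. Page $k$ sends initial symbol $+1$ with probability exactly $c$. It then generates a play under the constraints on a player. Its $k$-th report must be $+1$, and its other reports are unconstrained. This instance is simple.

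In both parts we will have $D\le\ln d$ and $B=O(\sqrt{\log2D})$. Let $\ell$ be the largest power of $16$ with $1+3D\ell\le d/2$. For large $d$ the trace fits, $\theta\le1$, and $1/\kappa\ge d^{1/5}$.

Put $\beta(q)=\sum_y\min\{q_y,C_{1,y}\}$ and $\beta^*=\max_{\mathcal F}\beta$. By (2), the capacity is $2-\beta(q)$.

Consider an $\varepsilon$-optimal algorithm that makes at most $Q$ expected queries on every instance. Accept if its output lies in the support of $C_1$. This test costs $K$ further queries.

If $z=0$, the acceptance probability is at most $cP_0$, because page $k$ must start with $+1$ and win game $k$. If $z=1$, it is at least $\mathrm E\,\beta^*-\varepsilon$, because every row $q$ gives the support of $C_1$ probability at least $\beta(q)$. Lemma 7 yields

$$
\kappa^D(Q+K)\ \ge\ \mathrm E[\beta^*\mid z=1]-\varepsilon-cP_0 .\tag{11}
$$

*Part (a).* Take $K=1$ and $B=2$. Then $P_1-P_0\ge\Delta:=2^{-D}$. Set $c=\Delta e^{-25D}/4$, and let $D$ be the largest integer with $c\Delta/4\ge\varepsilon$. For small $\varepsilon_0$ we have $D\ge1$ and $D=\Theta(\log(1/\varepsilon))$.

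For $z=1$, use the greedy player. From $\min\{a,b\}\ge a-a^2/b$ and Lemma 6,

$$
\beta^*\ge\sum_{y\text{ wins}}\min\{cp_y,U_y\}\ge cP_1-c^2e^{25D}\ge cP_0+\tfrac34c\Delta .
$$

The right side of (11) is therefore at least $c\Delta/2=e^{-O(D)}$. So $Q+1\ge e^{-O(D)}d^{D/5}=d^{\Omega(D)}$ for large $d$.

*Part (b).* Take $c=1$, $\varepsilon=1/2$ and $B=\lceil\sqrt{2\ln(16D)}\rceil$, so that $D\eta\le1/16$. Let $D$ be the largest integer with $K\ge16e^{(2B+1)^2D}$. Then $D=\Theta(\log K/\log\log K)$.

For $z=1$, let page $k$ play greedily in game $k$ and report truthfully, except for its forced report. Let $\bar p$ be the average of the $K$ greedy distributions. These are independent and have mean $U$. So Cauchy–Schwarz and Lemma 6 give

$$
\mathrm E\,\mathrm{TV}(\bar p,U)\le\frac12\Big(\sum_y\frac{\mathrm{Var}\,\bar p_y}{U_y}\Big)^{1/2}\le\frac12\sqrt{\frac{e^{(2B+1)^2D}}K}\le\frac18 .
$$

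The forced report is false with probability at most $1/16$. Hence $\mathrm E[\beta^*\mid z=1]\ge13/16$, and the right side of (11) is at least $13/16-1/2-1/16=1/4$.

Thus $Q\ge d^{D/5}/4-K$. This is $d^{\Omega(D)}$ once $K_0$ is large enough that $D\ge10$. ∎

### E. Proofs of Section VII

**Proof of Theorem 5.** Let $\rho=\frac1n\sum_tC_t$, and draw $y_1,\dots,y_N$ independently from $\rho$. Build a matrix whose $i$-th column has label $y_i$ and entries

$$
\hat C_{t,i}=\frac{C_{t,y_i}}{N\rho_{y_i}}.
$$

Append $K$ zero columns, labelled by the default observations.

A *candidate* is a vector $x=\sum_k\alpha_kx^k$, where $x^k$ is a distribution on the columns whose labels lie in $A_k$. Let $\hat V_j(x)$ be the formula for the $j$-th vulnerability $V_j$, applied to $x$ and $\hat C$. Find a candidate minimizing $\max_j\hat V_j(x)$. This is an LP of size $\mathrm{poly}(I)$, and we solve it without reference to the requested page. For page $k$, output the label of a column drawn from $x^k$. The resulting row $\bar q$ is feasible.

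*The sampled value bounds the true one.* For each $y$, the vector $(\bar q_y,C_{1,y},\dots,C_{n,y})$ is the expected sum of the vectors $(x_i,\hat C_{1,i},\dots,\hat C_{n,i})$ over the columns labelled $y$. The contribution of a column to a vulnerability is convex and positively homogeneous. By Jensen's inequality and subadditivity,

$$
\max_jV_j(\bar q)\le\mathrm E\min_x\max_j\hat V_j(x).\tag{12}
$$

*A good candidate exists.* Let $q^*=\sum_k\alpha_kq^{*k}$ be optimal in (4), and put $L=3n/\varepsilon$. Define

$$
z_y=\min\{q^*_y,L\rho_y\},\qquad z^k_y=\alpha_kq^{*k}_y\,z_y/q^*_y,
$$

with $0/0=0$. The envelopes in Lemma 1 are at most $n\rho$. So wherever $z_y<q^*_y$, truncation loses at most $n\rho_y\le(n/L)q^*_y$ of score. Each score loses at most $\varepsilon/3$ in total.

Assign to page $k$ the mass $z^k_{y_i}/(N\rho_{y_i})$ in column $i$. Its total mass has mean at most $\alpha_k$ and variance at most $L\alpha_k/N$. Remove any excess over $\alpha_k$, and put any deficit in the page's default column. This gives a candidate $x$. The total removed mass $R$ satisfies

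$$
\mathrm E\,R\le\sum_k\sqrt{L\alpha_k/N}\le\sqrt{LK/N}.
$$

Identity (5) uses only that the row of $s$ sums to $1$, so it also holds for the sampled matrix. Take $a,v_y,\varphi_y$ for adversary $j$. Homogeneity and the $1$-Lipschitz property give

$$
\hat V_j(x)\le a+\frac1N\sum_{i=1}^N\frac{v_{y_i}(0)-\varphi_{y_i}(z_{y_i})}{\rho_{y_i}}+R .
$$

The first two terms together have mean at most $V_j(q^*)+\varepsilon/3$. The summands are independent and lie in $[0,n]$. By Hoeffding's lemma, the expected maximum over $j$ of the deviation from the mean is at most $n\sqrt{\ln M/(2N)}$. So the right side of (12) is at most

$$
\max_jV_j(q^*)+\frac\varepsilon3+\sqrt{\frac{3nK}{\varepsilon N}}+n\sqrt{\frac{\ln M}{2N}} .
$$

For the stated $N$, each of the last two terms is at most $\varepsilon/3$. ∎
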